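# On the complexity of separating subtour and blossom inequalities of maximum depth

Claude

*Autonomous unpublished manuscript*

**Abstract** Catanzaro, Coniglio, and Furini showed that finding a deepest cover inequality is weakly $\mathcal{NP}$-hard, as is finding a most violated one. We ask whether depth can be harder to maximize than violation, and show that it can for two classical families whose most violated member is found in polynomial time. For the traveling salesman problem on a complete graph, we measure depth within the affine hull of the polytope. A deepest subtour inequality can then be found in polynomial time, whereas finding a deepest 2-matching inequality is strongly $\mathcal{NP}$-hard, even at points of the subtour polytope. The latter problem admits a polynomial-time approximation scheme, but no fully polynomial one unless $\mathcal P=\mathcal{NP}$. For a fractional matching in a graph with $m$ edges, the maximum Euclidean depth of a blossom inequality can be approximated within a factor of $(2m)^{1/4}$ but, unless $\mathcal P=\mathcal{NP}$, not within $m^{1/4-\varepsilon}$.

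**Keywords** Cutting Plane Generation · Cut Depth · Traveling Salesman Problem · Blossom Inequalities · Computational Complexity

## 1 Introduction

The *depth* of a cut is the Euclidean distance from its hyperplane to the point being separated. It is a common score for choosing among cuts that have already been generated [1, 2]. Catanzaro, Coniglio, and Furini [4] studied its exact maximization over the whole family of cover inequalities. Their pseudopolynomial algorithm places this problem in the same complexity class as maximum-violation separation. They also suggested studying the criterion for clique inequalities and $\{0,\frac12\}$-cuts.

We ask whether this agreement between the two criteria is a general phenomenon: *if a most violated inequality of a family can be found efficiently, can a deepest one be found efficiently too?* We first explain the agreement for covers by a known parametric technique (Section 2). The technique applies when the norm of a cut is a concave function of a quantity that the separation routine can penalize.

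Our main result concerns the Traveling Salesman Problem (TSP) on a complete graph. We measure depth within the affine hull of the polytope, so that it does not depend on how a facet is written. A deepest subtour inequality can be found with $O(n)$ minimum-cut computations (Section 3). Finding a deepest 2-matching inequality is instead strongly $\mathcal{NP}$-hard, even at points of the subtour polytope (Section 4), although a most violated one can be found in polynomial time [14, 16]. We complement this result with a polynomial-time approximation scheme (Section 5).

For the matching polytope of a general graph with $m$ edges, the two criteria are much farther apart (Section 6). The best factor within which the maximum depth of a blossom inequality can be approximated in polynomial time is $m^{1/4}$, up to $m^{\varepsilon}$ and unless $\mathcal P=\mathcal{NP}$. Since blossom inequalities are $\{0,\frac12\}$-cuts, this limits what can be achieved in one of the directions proposed in [4].

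We are not aware of earlier results on maximum-depth separation for these three families. The closest hardness result for the TSP is due to Finet and Drouin-Touchette [8], who showed that detecting a violated comb inequality is $\mathcal{NP}$-complete. In our instances, violated cuts are easy to detect, and all the difficulty comes from the depth criterion.

## 2 On the reduction of maximum depth to maximum violation

Let $\bar y$ be a rational point. An inequality $a^\top y\le b$ has *violation* $v:=a^\top\bar y-b$ and, if $v>0$, *depth* $v/\|a\|_2$. For a fixed $\ell\in\{2,3,\dots\}\cup\{\infty\}$, its *$\ell$-depth* is the $\ell$-norm distance from $\bar y$ to its hyperplane. If $a$ is a 0-1 vector with $k$ ones, the $\ell$-depth equals $v/k^{\gamma}$, where $\gamma:=1-1/\ell$. We write $y(S):=\sum_{j\in S}y_j$.

Let $\mathcal F$ be a finite family of inequalities, and assign an integer $N(f)$ to each $f\in\mathcal F$. For $\lambda\ge0$, the *Penalized Separation Problem* is
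$$\max_{f\in\mathcal F}\ \{v(f)-\lambda N(f)\}.\tag{P-SP}$$
We assume that a number $\Lambda>\max_f v(f)-\min_f v(f)$ is known, as is the case in all our applications.

The next lemma uses the parametric search of Eisner and Severance [7]. The same argument is used for square-root objectives in stochastic combinatorial optimization [12, 15], and we claim no novelty for it.

**Lemma 1** *Suppose that $N$ takes at most $K$ values and that some inequality of $\mathcal F$ is violated. Let $\varphi$ be nonnegative, nondecreasing, and concave on a half-line $[N_0,\infty)$ containing these values, with $\varphi(N(f))>0$ whenever $v(f)>0$. By solving the* (P-SP) *$O(K)$ times, we obtain a list containing a violated inequality that maximizes $v(f)/\varphi(N(f))$.*

*Proof* Associate with each $f$ the line $\lambda\mapsto v(f)-\lambda N(f)$. Solve the (P-SP) at $0$ and at $\Lambda$. Given distinct lines that are optimal at the two ends of an interval, solve it at their intersection. If no better line is found, the two lines are optimal throughout the interval. Otherwise, we have found a line with a strictly intermediate slope, and we recurse on both subintervals. This takes $O(K)$ calls. A solution that is optimal at $\Lambda$ remains optimal beyond $\Lambda$, so the resulting list $\mathcal L$ contains an optimal solution for every $\lambda\ge0$.

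Let $d>0$ be the largest ratio of a violated member of $\mathcal L$. Then $v(g)\le d\,\varphi(N(g))$ for all $g\in\mathcal L$. Take any $f\in\mathcal F$ and let $\sigma:=\varphi(N(f)+1)-\varphi(N(f))\ge0$. By concavity, $N(f)$ maximizes $\varphi(k)-\sigma k$ over the integers $k\ge N_0$. If $g\in\mathcal L$ is optimal for $\lambda=d\sigma$, then
$$v(f)-d\sigma N(f)\le v(g)-d\sigma N(g)\le d\big(\varphi(N(g))-\sigma N(g)\big)\le d\big(\varphi(N(f))-\sigma N(f)\big).$$
Hence $v(f)\le d\,\varphi(N(f))$. □

**Corollary 1** *Given a knapsack constraint on $n$ items, maximizing the violation of a cover inequality and finding a deepest violated one, at arbitrary points of $[0,1]^n$, reduce to each other in polynomial time without changing the constraint.*

*Proof* With $q_j:=1-\bar y_j$, a cover $C$ has violation $1-q(C)$. For $N:=|C|$, the (P-SP) minimizes $\sum_{j\in C}(q_j+\lambda)$. This is the same as maximizing the violation at $\bar y/(1+\lambda)$, and Lemma 1 applies with $\varphi(N)=\sqrt N$.

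Conversely, for $\theta>0$, the point with coordinates $1-\min\{1,q_j/\theta\}$ violates the inequality of $C$ if and only if $q(C)<\theta$. Binary search on $\theta$ therefore minimizes $q(C)$. □

The first reduction solves $O(n)$ knapsack problems, which recovers the worst-case running time of [4]. For clique inequalities, with cliques not required to be maximal, the (P-SP) is a maximum-weight clique problem with weights $\bar y_j-\lambda$. Thus, a deepest clique inequality of a perfect graph can be found in polynomial time by [10].

## 3 On the maximum-depth subtour inequalities

Let $(V,E)$ be the complete graph on $n\ge6$ vertices, with vertex-edge incidence matrix $D$. For $\emptyset\ne H\subsetneq V$, let $E(H)$ and $\delta(H)$ be the sets of edges with, respectively, two ends and one end in $H$. We write $h:=|H|$. The affine hull of the TSP polytope is
$$\mathcal A:=\{y\in\mathbb R^E: y(\delta(i))=2\ \ \forall i\in V\}.$$
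The *subtour polytope* consists of the nonnegative points of $\mathcal A$ that satisfy all the *subtour inequalities* $y(E(H))\le h-1$.

Adding degree equations to an inequality changes its depth but not the part of $\mathcal A$ that it cuts off. For $\bar y\in\mathcal A$, we therefore consider the *rotated depth* $v/\|\Pi a\|_2$, where $\Pi$ is the orthogonal projection onto the kernel of $D$. This is the distance from $\bar y$ to $\{y\in\mathcal A:a^\top y=b\}$. The measure is due to Cook, Fukasawa, and Goycoolea [5]; see also [17].

Let $J$ be the all-ones matrix. The inverse of $DD^\top=(n-2)I+J$ is $\frac1{n-2}\big(I-\frac{J}{2n-2}\big)$. Hence,
$$\|\Pi a\|_2^2=\|a\|_2^2-\frac1{n-2}\left(\|Da\|_2^2-\frac{(\mathbf 1^\top Da)^2}{2n-2}\right).\tag{1}$$
If $a$ is the characteristic vector of $E(H)$, then $Da$ equals $h-1$ on $H$ and $0$ elsewhere. With $N:=|\delta(H)|=h(n-h)$, equation (1) becomes
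$$\|\Pi a\|_2^2=\frac{h(h-1)(n-h)(n-h-1)}{2(n-1)(n-2)}=\frac{N(N-n+1)}{2(n-1)(n-2)}.\tag{2}$$

**Proposition 1** *Given a nonnegative $\bar y\in\mathcal A$, a violated subtour inequality of maximum rotated depth, if any is violated, can be found with $O(n)$ global minimum-cut computations.*

*Proof* The violation equals $1-\bar y(\delta(H))/2$. With $N=|\delta(H)|$, which takes at most $n/2$ values, the (P-SP) is a minimum-cut problem with capacities $\bar y_e+2\lambda$.

The function $\varphi(N):=\sqrt{N(N-n+1)}$ is nondecreasing on $[n-1,\infty)$. It is also concave, being the geometric mean of two nonnegative affine functions. It vanishes only for $h\in\{1,n-1\}$, where the violation is zero. The claim follows from (2) and Lemma 1. □

Replacing minimum cuts by minimum odd cuts [16], the same proof finds an odd-set inequality of maximum rotated depth for the perfect matching polytope of a complete graph.

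## 4 On the maximum-depth 2-matching inequalities

Given a *handle* $H$ and a set $T\subseteq\delta(H)$ of odd cardinality, the *2-matching inequality* [6] reads
$$y(E(H))+y(T)\le |H|+\frac{|T|-1}2.\tag{3}$$
It defines a facet of the TSP polytope when $T$ consists of at least three pairwise disjoint edges [11]. At $\bar y\in\mathcal A$, its violation satisfies
$$2v=1-\sum_{e\in\delta(H)\setminus T}\bar y_e-\sum_{e\in T}(1-\bar y_e).\tag{4}$$
In particular, $(H,T)$ and $(V\setminus H,T)$ have the same violation and the same rotated depth.

**Proposition 2** *Finding a 2-matching inequality of maximum rotated depth is strongly $\mathcal{NP}$-hard, and the problem has no fully polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$. This holds even if $\bar y$ belongs to the subtour polytope and every 2-matching inequality it violates defines a facet. The same is true for the ordinary depth of* (3).

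The proof rests on a small difference between the two families. The norm of a subtour inequality is proportional to $\sqrt{h^2-h}$, which is concave in $h$. The edges of $T$ can turn it into $\sqrt{h^2+\kappa}$ with $\kappa>0$, which is strictly convex. We make the violation nearly proportional to a tangent of this curve. The depth then forces the handle to have a prescribed size, and the minimum-cut problem becomes a bisection problem.

**The construction.** Let $F$ be a graph on $\{1,\dots,r\}$, with $r$ even, and let $\operatorname{cut}(I)$ count its edges with exactly one end in $I$. Minimizing $\operatorname{cut}(I)$ over the *bisections*, i.e., the sets with $|I|=r/2$, is $\mathcal{NP}$-hard [9]. Define
$$h_0:=12r+1,\qquad h_*:=h_0+2r,\qquad h_1:=h_0+4r,\qquad t:=h_0-2,\qquad\kappa:=h_0-4,$$
$$\Delta:=2(h_1h_*+\kappa),\qquad\alpha:=\frac{4h_*}{\Delta}\le\frac1{8r},\qquad\eta:=\frac1{4000\,r^5},\qquad R:=\frac{h_1}{\eta}.$$
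The vertex set $V$ is partitioned into the following cycles:

- a cycle $P_0$ on $h_0$ vertices, consisting of two nonadjacent vertices $u_0,u_0'$ and of $a_1,\dots,a_t$;
- for $i=1,\dots,r$, a cycle $P_i=(p_i,u_i,p_i',u_i')$;
- a cycle $B=(c_1,b_1,\dots,b_R,c_2,\dots,c_t,b_1',\dots,b_R')$.

Let $y^0$ equal $\frac12$ on the edges of these cycles, $1$ on the following perfect matching, and $0$ elsewhere:

- the *chords* $u_iu_i'$, for $0\le i\le r$;
- the edges $a_jc_j$, for $1\le j\le t$;
- the edges $p_ib_i$ and $p_i'b_i'$, for $1\le i\le r$;
- the edges $b_ib_i'$, for $r<i\le R$.

For the unordered pairs of $\{0,\dots,r\}$, let $\omega_{0i}:=\alpha$ for all $i\ge1$, let $\omega_{ij}:=\eta$ if $ij$ is an edge of $F$, and let $\omega_{ij}:=0$ otherwise. We obtain $\bar y$ from $y^0$ as follows. For each pair $\{i,j\}$, we give value $\omega_{ij}$ to the *twin edges* $u_iu_j$ and $u_i'u_j'$, and we subtract $\omega_{ij}$ from the chords $u_iu_i'$ and $u_ju_j'$.

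This operation preserves the degrees. The total amount subtracted is at most $2r\alpha+\eta r^2<\frac12$. Thus, $\bar y\in\mathcal A\cap[0,1]^E$. Moreover, $n=O(r^6)$, and the coordinates of $\bar y$ have a common denominator bounded by a polynomial in $r$.

We say that a set *splits* another one if it contains some, but not all, of its elements.

**Lemma 2** *The point $\bar y$ belongs to the subtour polytope.*

*Proof* We must show that $\bar y(\delta(W))\ge2$ whenever $2\le|W|\le n-2$.

Suppose first that $\delta(W)$ contains a chord $u_iu_i'$. It then contains at least two edges of the cycle $P_i$ as well. The support graph of $y^0$ remains connected after deleting $u_i$, $u_i'$, and the edges of $P_i$, because every other vertex of $P_i$ is matched to $B$. Since $W$ splits $V\setminus\{u_i,u_i'\}$, one more support edge is cut. Hence $y^0(\delta(W))\ge\frac52$, and so $\bar y(\delta(W))\ge2$.

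If no chord is cut, then $\bar y(\delta(W))\ge y^0(\delta(W))$, and it suffices to bound the latter. There are two cases.

(i) *$W$ does not split $B$.* By complementing, assume $W\cap B=\emptyset$. Choose a cycle $P_i$ that meets $W$, and count the vertices of $W\cap P_i$ that are matched to $B$. If there are at least two, then two edges of value $1$ are cut. If there is exactly one, its matching edge and two edges of $P_i$ are cut. If there is none, then $W\cap P_i=\{u_i,u_i'\}$ and four edges of $P_i$ are cut.

(ii) *$W$ splits $B$.* If at least four edges of $B$ are cut, we are done. Otherwise, $W$ divides $B$ into two arcs, and the edges of $B$ contribute $1$. We claim that $W$ splits $\{c_1,\dots,c_t\}$ or some pair $\{b_i,b_i'\}$. Indeed, if it does not split the former set, one of the arcs lies within $\{b_1,\dots,b_R\}$ or within $\{b_1',\dots,b_R'\}$. The vertices of the split set are joined either by a matching edge or through matching edges and a cycle other than $B$. Hence $W$ cuts a matching edge or splits that cycle, which contributes another $1$. □

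For $I\subseteq\{1,\dots,r\}$, let $H_I:=P_0\cup\bigcup_{i\in I}P_i$, and let $T_I$ consist of the $t+2|I|$ matching edges between $H_I$ and $B$.

**Lemma 3** *Up to complementing the handle, the 2-matching inequalities violated by $\bar y$ are exactly those given by the pairs $(H_I,T_I)$. Their violation is*
$$v(I)=\tfrac12-\alpha\,(r-|I|)-\eta\operatorname{cut}(I).$$

*Proof* Let $(H,T)$ be violated, so that the two sums in (4) add up to less than $1$. A cycle edge in $\delta(H)$ contributes $\frac12$ whether or not it belongs to $T$. Hence $H$ splits no cycle, and we may assume $H\cap B=\emptyset$.

Every edge of value $1$ in $\delta(H)$ must belong to $T$, and no edge of value $0$ can. If a twin edge of value $\omega$ belonged to $T$, it would contribute $1-\omega$. Its twin would also be cut and would contribute at least $\omega$, which is impossible. Thus, $T$ is the set of matching edges in $\delta(H)$. Since $|T|$ is odd, $H$ contains $P_0$, and $(H,T)=(H_I,T_I)$ for some $I$.

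For this pair, only twin edges contribute to the sums in (4). They contribute $2\alpha(r-|I|)+2\eta\operatorname{cut}(I)<1$ in total. □

*Proof of Proposition 2* Each $T_I$ consists of at least three disjoint edges, so all the inequalities of Lemma 3 define facets. Let $a$ be the coefficient vector of $(H_I,T_I)$ and let $h=h_0+4|I|$. Then
$$2\|a\|_2^2=h(h-1)+2(t+2|I|)=h^2+\kappa .$$
By the choice of $\alpha$,
$$v(I)=v_0(h)-\eta\operatorname{cut}(I),\qquad\text{where}\quad v_0(h):=\frac{hh_*+\kappa}{\Delta}\in\left[\tfrac38,\tfrac12\right].$$
We use the identity $(hh_*+\kappa)^2=(h^2+\kappa)(h_*^2+\kappa)-\kappa(h-h_*)^2$. It shows that the squared ordinary depth equals the constant $2(h_*^2+\kappa)/\Delta^2$ multiplied by
$$\rho(I):=\left(\frac{v(I)}{v_0(h)}\right)^2\left(1-\frac{\kappa(h-h_*)^2}{(h^2+\kappa)(h_*^2+\kappa)}\right).$$

Let $I^*$ be a minimum bisection. Its handle has size $h_*$ and $\operatorname{cut}(I^*)\le r^2/4$. Therefore, $\rho(I^*)\ge(1-\eta r^2)^2\ge1-2\eta r^2$. Now let $I$ be any set that is not a minimum bisection.

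- If $I$ is not a bisection, then $|h-h_*|\ge4$. Since $\kappa\ge9r$ and $h_1^2+\kappa\le301r^2$,
$$\rho(I)\le1-\frac{144}{301^2\,r^3}\le1-4\eta r^2\le(1-2\eta r^2)\,\rho(I^*).$$
- If $I$ is a bisection, then $v(I)\le v(I^*)-\eta\le(1-2\eta)\,v(I^*)$.

In both cases, $\rho(I)\le(1-2\eta)\rho(I^*)$.

We now pass to the rotated depth. The entries of $Da$ lie in $[0,h_1]$ and add up to $2\|a\|_2^2$, so $\|Da\|_2^2\le2h_1\|a\|_2^2$. Since $n-2\ge2R=2h_1/\eta$, equation (1) gives
$$(1-\eta)\|a\|_2^2\le\|\Pi a\|_2^2\le\|a\|_2^2 .$$
Under either notion of depth, the ratio between the squared depths of $I$ and $I^*$ is therefore at most $(1-2\eta)/(1-\eta)\le1-\eta$. Complementing $H_I$ preserves the rotated depth and decreases the ordinary one, as $n-h>h$.

It follows that every violated inequality whose depth exceeds $1-\eta/2$ times the maximum identifies a minimum bisection. Since $n$, $1/\eta$, and all the numbers describing $\bar y$ are bounded by a polynomial in $r$, both claims follow. □

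## 5 An approximation scheme for the 2-matching inequalities

We use the following result of Letchford, Reinelt, and Theis [14], which builds on [16]. Given nonnegative rational edge weights $w$ and $w'$, one can minimize $w(\delta(H)\setminus T)+w'(T)$ in polynomial time over all $H$ and all $T\subseteq\delta(H)$ with $|T|$ odd.

Take $w_e=\bar y_e+2\lambda$ and $w'_e=1-\bar y_e+2\lambda$. By (4), this solves the (P-SP) for 2-matching inequalities with $N=|\delta(H)|$. The norm $\|\Pi a\|_2$ is not a function of $N$, but it is close to an affine one when both sides of the cut are large.

**Proposition 3** *Let $0<\varepsilon<\frac14$ be rational, and let $\bar y\in\mathcal A\cap[0,1]^E$ violate some 2-matching inequality. One whose rotated depth is at least $1-4\varepsilon$ times the maximum can be found in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the input size.*

*Proof* Consider a violated pair $(H,T)$ with coefficient vector $a$. By complementing, assume $h\le n/2$. Three edges of $T$ at one vertex would contribute at least $3-2=1$ to the second sum in (4). Hence $|T|\le2h$.

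Let $\mu:=N/\sqrt{2(n-1)(n-2)}$, and note that $h/3\le\mu\le h$. By (2), the projection of the characteristic vector of $E(H)$ has norm
$$\mu\sqrt{\left(1-\tfrac1h\right)\left(1-\tfrac1{n-h}\right)}\in[\mu-1,\mu].$$
The projection of the characteristic vector of $T$ has norm at most $\sqrt{2h}$. Therefore,
$$\big|\,\|\Pi a\|_2-\mu\,\big|\le1+\sqrt{2h}\le6\sqrt\mu\le\varepsilon\mu+9/\varepsilon.\tag{5}$$
Define $\varphi(N):=(1+\varepsilon)\mu+9/\varepsilon$. This function is positive, increasing, and affine in $N$. By (5), it is an upper bound on $\|\Pi a\|_2$ for every violated pair.

The algorithm computes two candidates and returns the deeper one. The first is the deepest violated pair with $h<27/\varepsilon^2$, if there is one. It is found by enumerating these handles and all sets $T$ with $|T|\le2h$. The second maximizes $v/\varphi(N)$ and is found by Lemma 1. The required comparisons can be made exactly by squaring.

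Let $a^*$ be the coefficient vector of an optimal pair, with associated values $v^*$, $N^*$, and $\mu^*$. If its handle has fewer than $27/\varepsilon^2$ vertices, the first candidate is optimal. Otherwise, $9/\varepsilon\le\varepsilon\mu^*$. This gives $\varphi(N^*)\le(1+2\varepsilon)\mu^*$ and, by (5), $\|\Pi a^*\|_2\ge(1-2\varepsilon)\mu^*$. The rotated depth of the second candidate is then at least
$$\frac{v^*}{\varphi(N^*)}\ge\frac{1-2\varepsilon}{1+2\varepsilon}\cdot\frac{v^*}{\|\Pi a^*\|_2}\ge(1-4\varepsilon)\frac{v^*}{\|\Pi a^*\|_2}.\qquad\square$$

On $\mathcal A$, inequality (3) can also be written as $y(\delta(H)\setminus T)-y(T)\ge1-|T|$. In this form its norm is $\sqrt N$, so Lemma 1 maximizes its ordinary depth in polynomial time. Thus, for the same family, maximizing the ordinary depth is polynomial in one standard form and strongly $\mathcal{NP}$-hard in the other.

## 6 On the maximum-depth blossom inequalities

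Let $G=(V,E)$ now be any simple graph with $m$ edges. Let $\bar y$ be a *fractional matching*, i.e., $\bar y\ge0$ and $s_i:=1-\bar y(\delta(i))\ge0$ for all $i\in V$. For $S\subseteq V$ of odd cardinality, the *blossom inequality* [6] is $y(E(S))\le(|S|-1)/2$. Its violation satisfies
$$2v(S)=1-s(S)-\bar y(\delta(S)),\tag{6}$$
and its $\ell$-depth is $v(S)/|E(S)|^\gamma$. The violated blossom inequalities are exactly the violated $\{0,\frac12\}$-cuts [3] of the degree and nonnegativity constraints.

**Proposition 4** *Fix $\ell\in\{2,3,\dots\}\cup\{\infty\}$ and let $\gamma=1-1/\ell$. Consider the problem of finding a blossom inequality of maximum $\ell$-depth at a fractional matching that violates at least one.*

*(i) It can be approximated in polynomial time within a factor of $(2m)^{\gamma/2}$.*

*(ii) Unless $\mathcal P=\mathcal{NP}$, it cannot be approximated in polynomial time within $m^{\gamma/2-\varepsilon}$ for any fixed $\varepsilon\in(0,\gamma/2]$. This holds even if every violated blossom inequality defines a facet of the matching polytope.*

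*Proof* (i) Let $N:=|S|$. Add a vertex joined to each $i\in V$ by an edge of capacity $s_i+2\lambda$, and give capacity $\bar y_e$ to each $e\in E$. By (6), the (P-SP) is a minimum odd-cut problem in this graph, and it is solvable in polynomial time [16]. Lemma 1 thus yields a violated set $S'$ maximizing $v(S)/|S|^\gamma$.

Since $|E(S')|\le\min\{m,|S'|^2/2\}$, we have $|E(S')|\le\sqrt{m/2}\,|S'|$. A deepest set $S^*$ satisfies $|E(S^*)|\ge\bar y(E(S^*))>(|S^*|-1)/2$, so $|S^*|\le2|E(S^*)|$. Hence,
$$\frac{v(S')}{|E(S')|^\gamma}\ge\left(\frac2m\right)^{\gamma/2}\frac{v(S^*)}{|S^*|^\gamma}\ge\frac1{(2m)^{\gamma/2}}\cdot\frac{v(S^*)}{|E(S^*)|^\gamma}.$$

(ii) We reduce from the $\mathcal{NP}$-complete problem [13] of deciding whether a graph $F$ on $\{1,\dots,r\}$ has an independent set of size $k$, where $r\ge2$ and $1\le k\le r$. Let $L:=r^{\lceil2/\varepsilon\rceil}$ and $\beta:=1/(3r+3)$. The graph $G$ and the point $\bar y$ consist of:

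- a triangle $\{o_0,o_1,o_2\}$ whose edges have value $(1-(k-1)\beta)/3$;
- for each $i=1,\dots,r$, a cycle $Z_i$ on $2L$ vertices whose edges have value $\frac12$, except for one edge $z_iz_i'$ of value $\frac12-\beta$;
- for each $i$, the edges $o_1z_i$ and $o_2z_i'$, of value $\beta$;
- for each edge $ij$ of $F$, all the edges between $Z_i$ and $Z_j$, of value $0$.

The slack is zero at the vertices of the cycles $Z_i$. At each vertex of the triangle, it is at least $\frac13-r\beta=\beta$.

Let $S$ be violated, so that $s(S)+\bar y(\delta(S))<1$. Suppose that $S$ splits some $Z_i$. Then $z_iz_i'$ must be cut, and the edges of $Z_i$ contribute at least $1-\beta$. If $S$ meets the triangle, the slack contributes another $\beta$. If it does not, one of $o_1z_i$ and $o_2z_i'$ is cut and contributes $\beta$. Both cases are impossible, so $S$ splits no $Z_i$.

By parity, $S$ contains one or three vertices of the triangle. Suppose that it contains only the vertex $o$. Both triangle edges at $o$ are cut. If $o\ne o_0$, one of $o_1z_i$ and $o_2z_i'$ is also cut for every $i$. Thus $s(S)+\bar y(\delta(S))\ge s_o+\bar y(\delta(o))=1$, which is again impossible.

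Hence $S$ equals $S_I:=\{o_0,o_1,o_2\}\cup\bigcup_{i\in I}Z_i$ for some $I$. If $e(I)$ is the number of edges of $F$ within $I$, a direct count gives
$$v(S_I)=\beta\,(|I|-k+1),\qquad|E(S_I)|=3+(2L+2)|I|+4L^2e(I).$$
In particular, $S_I$ is violated if and only if $|I|\ge k$.

The graph induced by $S_I$ arises from the triangle by adding an $o_1$–$o_2$ path of length $2L+1$ for each $i\in I$, followed by single edges. It is therefore 2-connected and factor-critical, so its inequality defines a facet [18].

If $F$ has an independent set of size $k$, the maximum $\ell$-depth is at least $\beta/(4rL)^\gamma$. A violated set $S_I$ with $I$ not independent has $\ell$-depth at most $\beta r/(4L^2)^\gamma$. The ratio of these two bounds is at least $L^\gamma/r^2$. On the other hand, $m\le4rL+2r(r-1)L^2\le r^3L^2$ and $L^{2\varepsilon}\ge r^4$, so
$$m^{\gamma/2-\varepsilon}\le r^{3/2}L^{\gamma-2\varepsilon}<L^\gamma/r^2 .$$
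An algorithm with the stated guarantee would therefore find an independent set of size at least $k$ whenever one exists. For fixed $\varepsilon$, the construction has polynomial size. □

For the Euclidean norm, $\gamma=\frac12$ and the threshold is $m^{1/4}$.

## 7 Conclusions

The agreement between depth and violation found in [4] extends to clique and subtour inequalities, but it is not a general rule. Unless $\mathcal P=\mathcal{NP}$, it fails for the 2-matching inequalities of the TSP, where maximizing the rotated depth is strongly $\mathcal{NP}$-hard but admits an approximation scheme. It fails by a polynomial factor for the blossom inequalities of a general graph, and we have determined the exponent of that factor.

The points used in our reductions are feasible for the natural relaxations, but we do not claim that they are vertices. Whether Proposition 2 also holds at the vertices of the subtour polytope remains open.
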